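\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Statistical acceleration by momentum without averaging: optimal exponents and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After Polyak--Ruppert averaging, stochastic gradient descent (SGD) and SGD with momentum (SGDM) have the same efficient limit law. We ask how close the iterates themselves, the points at which gradients are evaluated, can stay to the efficiency bound. For quadratic losses with condition number $\kappa$, we determine the smallest factor by which their asymptotic risk exceeds that bound. The factor is of order $\kappa$ for SGD with the best learning rates and batch sizes. It is $\kappa^{2/3+o(1)}$ for SGDM with the best learning rates and momentum weights. It is at most $\sqrt\kappa$ once the current gradient is added to the momentum step, and this guarantee extends to a central limit theorem for general strongly convex losses. The exponent $1/2$ is optimal: in high dimension, every stochastic first-order algorithm, even a nonlinear and randomized one, has regret at least a constant times $\sqrt\kappa$ times the efficient regret. Momentum therefore brings a polynomial statistical gain, but no form of it can replace averaging.
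\end{abstract}

\section{Introduction}

Consider estimating
\[
x^*=\operatorname{argmin}_{x\in\mR^d} f(x),\qquad f(x)=\mE[f_\xi(x)],
\]
from stochastic gradients $g_t=\nabla f_{\xi_t}(x_t)$, with one fresh sample $\xi_t$ at each time $t$. Stochastic gradient descent with momentum (SGDM) starts from $x_1$ and $m_1=0$ and sets
\begin{equation}\label{eq:sgdm}
m_{t+1}=\gamma_t m_t+(1-\gamma_t)g_t,\qquad x_{t+1}=x_t-\alpha_t m_{t+1},
\end{equation}
with deterministic learning rates $\alpha_t\ge0$ and momentum weights $\gamma_t\in[0,1)$.

Whether momentum improves on SGD is a long-standing question \citep{kidambi,liu}. \citet{tang} gave a two-part answer. With large batches, momentum speeds up the decay of the initial error. After averaging, SGDM and SGD have the same efficient Gaussian limit. In that account, the optimization gain comes from momentum and the statistical gain comes from averaging.

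Momentum is itself a kind of averaging \citep{defazio}, so one may ask how much of the statistical gain it can supply alone. This is a question about the iterates $x_t$. Their accuracy determines the regret whenever the current model is deployed while it learns \citep{lai}. Their squared errors also drive the nonlinear bias in the expansion of the averaged estimator in \citet{tang}.

We measure a method by its \emph{inefficiency} $\cE$. This is the limit superior of the ratio between the risk of $x_t$ and the efficient risk from $t$ samples, in the worst case over curvatures in $[\mu,L]$. With $\kappa=L/\mu$, our results are as follows.

\begin{enumerate}
\item The best inefficiency of SGDM over all schedules is $\kappa^{2/3+o(1)}$. The best inefficiency of SGD over all learning rates and batch sizes is of order $\kappa$. Thus the unmodified recursion \eqref{eq:sgdm} improves the leading $1/t$ term of the risk by a power of $\kappa$, and that power is exactly $1/3$.

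\item Adding a multiple of $g_t$ to the momentum step gives $\cE\le\sqrt\kappa$, with an explicit schedule and batch size one. The guarantee extends to asymptotic normality under general strongly convex losses.

\item No method does better than order $\sqrt\kappa$. We prove this first for linear methods with arbitrary memory and time-varying coefficients. We then prove it, as a regret bound in high dimension, for all algorithms that see one stochastic gradient per sample.
\end{enumerate}

\subsection{Related Works}

SGD with learning rate $c/t$ is asymptotically normal but in general inefficient \citep{sacks,fabian}. Efficiency is restored by estimating the Hessian \citep{venter,lai} or by reporting an average of the iterates \citep{ruppert,polyak}. The closest earlier lower bound that we know is due to \citet{ge}. For least squares, they showed that under any learning rates the SGD iterate is infinitely often suboptimal by a factor of order $\kappa/\log\kappa$. If only one prespecified iterate has to be accurate, step decay loses just logarithmic factors, with or without momentum \citep{ge,pan}. Our criterion concerns all late iterates.

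\citet{gadat} proved central limit theorems for the stochastic heavy ball with regularly decaying parameters. \citet{mohammadi} studied noise amplification by momentum methods with constant parameters. \citet{suvorikova} recently separated heavy-ball from Nesterov momentum, again with constant parameters, through a lower-order term in the covariance of the \emph{averaged} output. These works do not optimize over schedules or give lower bounds for general algorithms.

Several ingredients are borrowed. The update in Section~\ref{sec:qh} has the quasi-hyperbolic form of \citet{ma}, which is closely related to the accelerated method of \citet{jain}. Our SGDM schedule is recursive, in the spirit of the fractal Chebyshev schedules of \citet{lebedev} and \citet{agarwal}. The general lower bound combines the resolvent inequality of \citet{carleman} with the polynomial method of \citet{nemirovski}. The reduction from adaptive to linear algorithms follows the simulation idea of \citet{chewi}.

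\section{Preliminaries}\label{sec:pre}

We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ for the Frobenius norm. For general losses we use the following assumptions.

\medskip
\noindent{\bf (A1).} The function $f$ is strongly convex and twice differentiable, with Lipschitz gradient. The spectrum of $\Sigma=\nabla^2f(x^*)$ lies in $[\mu,L]$, where $\kappa=L/\mu\ge2$.

\noindent{\bf (A2).} $\norm{\nabla^2f(x)-\Sigma}\le\overline L\norm{x-x^*}$ for all $x$.

\noindent{\bf (A3).} The stochastic gradients are unbiased, $\Omega=\mE[\nabla f_\xi(x^*)\nabla f_\xi(x^*)^\top]$ is finite, and $\mE\norm{\nabla f_\xi(x)-\nabla f_\xi(x^*)}^2\le L_f^2\norm{x-x^*}^2$ for all $x$.
\medskip

The efficient covariance, which averaging attains, is $\Sigma^{-1}\Omega\Sigma^{-1}$. By a \emph{quadratic loss} we mean the special case
\[
g_t=\Sigma(x_t-x^*)+\varepsilon_t,
\]
where the $\varepsilon_t$ are i.i.d.\ and centered with covariance $\Omega$. All our lower bounds hold already in this case.

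A \emph{linear method} has the form $x_t=x_1-\sum_{s<t}a_{ts}g_s$, with deterministic real coefficients that may depend on $\mu$ and $L$. SGDM is a linear method. Mini-batch SGD is a special case of SGDM: take $\gamma_t=1-1/j$ at the $j$-th sample of a batch, and $\alpha_t=0$ except at its last sample. Throughout, $t$ counts samples.

Along an eigenvector of $\Sigma$ with eigenvalue $\lambda$, the true gradient $z_t=\lambda(x_t-x^*)$ satisfies
\begin{equation}\label{eq:scalar}
z_t=z_1-\lambda\sum_{s<t}a_{ts}(z_s+\varepsilon_s)=p_t(\lambda)z_1-\sum_{s<t}q_{ts}(\lambda)\varepsilon_s .
\end{equation}
Here $p_t$ and $q_{ts}$ are polynomials of degree less than $t$, and $p_t(0)=1$. Define
\begin{equation}\label{eq:ineff}
r_t(\lambda)=p_t(\lambda)^2+\sum_{s<t}q_{ts}(\lambda)^2,\qquad
\cE=\limsup_{t\to\infty}\ \max_{\lambda\in[\mu,L]}t\,r_t(\lambda).
\end{equation}
Thus $r_t=\mE z_t^2$ when $z_1,\varepsilon_1,\varepsilon_2,\dots$ are orthonormal in $L^2$. Setting $z_1=1$ and $\varepsilon_s=-1$ in \eqref{eq:scalar} gives $p_t+\sum_sq_{ts}=1$. By the Cauchy--Schwarz inequality,
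\begin{equation}\label{eq:cr}
r_t(\lambda)\ge1/t ,
\end{equation}
which is the efficiency bound in these units.

All the methods we construct have $\max_{[\mu,L]}|p_t|=o(t^{-1/2})$. For such a method, any quadratic loss, any $x_1$, and any $W\succeq0$ commuting with $\Sigma$, diagonalization gives
\[
\limsup_{t\to\infty}\ t\,\mE[(x_t-x^*)^\top W(x_t-x^*)]\le\cE\,\tr(W\Sigma^{-1}\Omega\Sigma^{-1}).
\]
The choices $W=I$, $\Sigma/2$ and $\Sigma^2$ give the estimation error, the excess loss and the squared gradient norm.

\begin{example}\label{ex:smooth}
By Lemma~\ref{le:lyap}, SGD with $\alpha_t=c/t$ and $c\mu>1/2$ has $tr_t(\lambda)\to(c\lambda)^2/(2c\lambda-1)$ uniformly on $[\mu,L]$. The choice $c=1/\mu$ gives $\cE\le\kappa$. For SGDM with $\alpha_t=c/t$ and eventually $\gamma_t=1-k/t$, $k>1$, the limit is
\[
\frac{(c'\lambda)^2}{2c'\lambda-1-\frac1{2(k-1)}},\qquad c'=\frac{ck}{k-1},
\]
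provided that the denominator is positive. At every $\lambda$, this is worse than SGD with $\alpha_t=c'/t$.
\end{example}

\section{Efficiency of the Iterates with Momentum}

\subsection{The optimal exponents for SGD and SGDM on quadratic losses}

We begin with the baseline.

\begin{theorem}\label{thm:sgd}
There is an absolute constant $c>0$ such that mini-batch SGD, with any deterministic nonnegative learning rates and any batch sizes, has $\cE\ge c\kappa$.
\end{theorem}

Example~\ref{ex:smooth} shows that this order is attained. It also suggests that momentum cannot help. The next theorem shows that it does, and by how much.

\begin{theorem}\label{thm:sgdm}
(i) There is an absolute constant $c>0$ such that every schedule in \eqref{eq:sgdm} has $\cE\ge c\kappa^{2/3}$.

(ii) For every $\epsilon>0$ there is $C_\epsilon$ with the following property. For all $\mu,L$ with $\kappa\ge2$, some schedule in \eqref{eq:sgdm} has
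\[
\cE\le C_\epsilon\,\kappa^{2/3+\epsilon}\qquad\text{and}\qquad\max_{[\mu,L]}|p_t|=o(t^{-1/2}).
\]
\end{theorem}

The exponents have a common explanation. To forget the initial error at curvature $\mu$, the learning rates must sum to at least order $1/\mu$ per doubling of the sample size. At curvature $L$, an inefficiency of $\cE$ limits this sum to order $\cE/L$ for SGD, and to order $\cE^{3/2}/L$ for SGDM.

The larger allowance comes from a short block of momentum steps. On small curvatures, the block acts like one gradient step of length $K/L$. On large curvatures, it amplifies errors by only about $K^{1/3}$, whereas the gradient step amplifies them by $K$. Taking $K\approx\kappa$ and squaring gives $\kappa^{2/3}$. Shorter blocks, arranged recursively, remove the amplified error.

\begin{remark}
\citet{tang} observed that momentum enlarges the range of stable learning rates. Theorem~\ref{thm:sgdm} gives the corresponding statement when every iterate must also stay statistically accurate. The schedule in (ii) is far from monotone and $C_\epsilon$ is large. Its purpose is to identify the exponent.
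\end{remark}

\subsection{A square-root rate on quadratic losses}\label{sec:qh}

A small change to the update gives a better exponent with a much simpler schedule. Let
\begin{equation}\label{eq:qh}
x_{t+1}=x_t-\frac{a\,g_t+a'm_t}{t},\qquad m_{t+1}=m_t+\frac{g_t-m_t}{t},\qquad
a=\frac1{\sqrt{\mu L}},\quad a'=\frac1{2\mu}-\frac a2 .
\end{equation}
Here $m_t$ is the running mean of the past gradients. The term $ag_t$ supplies damping proportional to the curvature, as in Nesterov's method.

\begin{theorem}\label{thm:qh}
For the method \eqref{eq:qh}, uniformly in $\lambda\in[\mu,L]$, we have $p_t(\lambda)=o(t^{-1/2})$ and
\[
t\,r_t(\lambda)\to\varrho(\lambda):=\frac{\sqrt\kappa}{2}\left(\frac\lambda L+\frac{\lambda}{2\lambda-\mu}\right).
\]
In particular, $\cE\le\sqrt\kappa$.
\end{theorem}

By Theorem~\ref{thm:sgdm}(i), no schedule of SGDM can match this method when $\kappa$ is large.

\subsection{Asymptotic normality on general losses}

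\begin{theorem}\label{thm:clt}
Under (A1)--(A3), for every $x_1$, the iterates \eqref{eq:qh} converge to $x^*$ almost surely and $\sqrt t\,(x_t-x^*)\Rightarrow\mathcal N(0,V)$. For every $W\succeq0$ commuting with $\Sigma$,
\[
\tr(WV)=\tr\big(W\varrho(\Sigma)\Sigma^{-1}\Omega\Sigma^{-1}\big)\le\sqrt\kappa\,\tr(W\Sigma^{-1}\Omega\Sigma^{-1}).
\]
\end{theorem}

The convergence is global, although the tuning and the bound involve only the curvature at $x^*$.

\section{Lower Bounds and the Necessity of Averaging}

\subsection{Linear methods}

One might hope to lower the exponent further with more buffers or more elaborate schedules. The next theorem rules this out. It is a finite-sample bound on the cumulative risk, so it also covers methods that know the horizon or accept a few poor iterates. Let $\nu$ be the arcsine law on $[\mu,L]$.

\begin{theorem}\label{thm:linear}
For every $n\ge\kappa^5$ and every linear method,
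\[
\sum_{t=1}^n\int r_t(\lambda)\,\nu(d\lambda)\ge\frac{\sqrt\kappa}{50}\log n .
\]
Consequently, every linear method has $\cE\ge\sqrt\kappa/50$.
\end{theorem}

In deterministic optimization, $\sqrt\kappa$ arises from the degree of the residual polynomial. Here the degree can be $n-1$, far more than the $\sqrt\kappa\log n$ needed to reach accuracy $n^{-1/2}$, so counting degrees gives nothing. We show instead that the cumulative risk at a single curvature bounds the growth of $p_t$ in the complex plane. The cumulative risk then plays the role of the degree.

\subsection{General first-order algorithms}

A \emph{first-order algorithm} chooses each $x_t$ as an arbitrary measurable function of $g_1,\dots,g_{t-1}$ and an independent random seed. Memory and computation are unrestricted. The class includes coordinatewise adaptive methods, and quasi-Newton methods built from the observed gradients.

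\begin{theorem}\label{thm:all}
Let $n\ge\kappa^5$. There are $d\le33\kappa n^2$ and a diagonal $d\times d$ matrix $\Sigma_0$ with spectrum in $[\mu,L]$ for which the following holds. Let $\Sigma=U\Sigma_0U^\top$ with $U$ a Haar orthogonal matrix, let $f(x)=\frac12x^\top\Sigma x-b^\top x$, and let $g_t=\nabla f(x_t)+\varepsilon_t$. Here $b,\varepsilon_1,\varepsilon_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors, independent of $U$. Then every first-order algorithm, even one that knows $n$ and $\Sigma_0$, satisfies
\[
\mE\sum_{t=1}^n\big[f(x_t)-f(x^*)\big]\ \ge\ \frac{\sqrt\kappa}{400}\cdot\frac{\tr(\Sigma^{-1})}{2}\log n .
\]
\end{theorem}

\paragraph{Comparison to efficient procedures.} The quantity $\frac12\tr(\Sigma^{-1})\log n$ is the efficient regret. If $\Sigma$ is known, the recursion $x_{t+1}=x_t-\Sigma^{-1}g_t/(t+1)$ with $x_1=0$ has regret exactly $\frac12\tr(\Sigma^{-1})\sum_{t\le n}1/t$. The dimension in Theorem~\ref{thm:all} grows with $n$, because in fixed dimension an algorithm can eventually learn $\Sigma$. Averaging escapes the bound because gradients are not evaluated at the averaged point.

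\paragraph{Comparison to the upper bound.} By Theorem~\ref{thm:qh}, the method \eqref{eq:qh} with $x_1=0$ has regret at most $(\sqrt\kappa+o(1))\cdot\frac12\tr(\Sigma^{-1})\log n$ in this model. This holds for every $d$ and every $\Sigma_0$ with spectrum in $[\mu,L]$, and the $o(1)$ term depends only on $\kappa$ and $n$. Hence the optimal dimension-free ratio to the efficient regret is $\Theta(\sqrt\kappa)$, and one momentum buffer attains it.

\section{Conclusion}

The equivalence of averaged SGD and averaged SGDM hides a strict hierarchy among their iterates. The optimal exponent of the condition number is $1$ for SGD, $2/3$ for SGDM, and $1/2$ for Nesterov-type momentum. No first-order algorithm has a smaller dimension-free exponent, whereas averaging has exponent $0$.

We have not determined the sharp constant in front of $\sqrt\kappa$, or whether the factor $\kappa^\epsilon$ in Theorem~\ref{thm:sgdm} can be removed. The upper bound of that theorem is proved only for quadratic losses. It would also be useful to know the smallest dimension in which Theorem~\ref{thm:all} holds.

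\appendix

\section{Proofs of the optimal exponents for SGD and SGDM}

In this appendix we rescale so that $L=1$ and $\mu=1/\kappa$. In the scalar model, SGDM reads
\[
m_{t+1}=\gamma_tm_t+(1-\gamma_t)(z_t+\varepsilon_t),\qquad z_{t+1}=z_t-\lambda\alpha_tm_{t+1}.
\]
We may assume $\gamma_1=0$. Indeed, put $w_1=0$ and $w_{t+1}=\gamma_tw_t+1-\gamma_t$. The schedule with learning rates $\alpha_tw_{t+1}$ and momentum weights $\gamma_tw_t/w_{t+1}$ produces the same iterates, with buffer $m_{t+1}/w_{t+1}$.

\begin{lemma}\label{le:mass}
There is an absolute constant $c>0$ such that, if $\cE<\infty$, then
\[
\liminf_{n\to\infty}\frac{1}{\log n}\sum_{t<n}\alpha_t\ge c\kappa .
\]
\end{lemma}

\begin{proof}
Suppose first that all $\alpha_t>0$ and that $\gamma_t>0$ for $t\ge2$. Then $p_1=1$, $p_2=1-\alpha_1\lambda$, and
\[
p_{t+1}=\big(1+\beta_t-\alpha_t(1-\gamma_t)\lambda\big)p_t-\beta_tp_{t-1},\qquad\beta_t=\alpha_t\gamma_t/\alpha_{t-1}>0 .
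\]
This is the three-term recurrence of a family of orthogonal polynomials, so all zeros are real. For $\lambda\le0$, induction gives $p_{t+1}\ge p_t\ge1$, so the zeros are positive. By Hurwitz's theorem and $p_n(0)=1$, the same holds for all schedules. Hence $p_n(\lambda)=\prod_j(1-y_j\lambda)$, with $y_j>0$ and $\sum_jy_j=-p_n'(0)=\sum_{t<n}\alpha_t$.

The function $y\mapsto y^{-1}\int_1^2\log|1-sy|\,ds$ is continuous on $(0,\infty)$, tends to $-3/2$ at zero, and is positive for $y\ge2$. It is therefore bounded below by some $-C$. For large $n$ we have $p_n^2\le2\cE/n$ on $[\mu,2\mu]$, and so
\[
\frac12\log\frac{2\cE}{n}\ge\int_1^2\log|p_n(s\mu)|\,ds\ge-C\mu\sum_{t<n}\alpha_t .\qedhere
\]
\end{proof}

For the next two proofs, assume $\cE<\infty$ and put $E=2\cE\ge2$. Take $\lambda=1$, and let $T\ge2$ be so large that $r_t(1)\le E/T$ for all $t\ge T$. Write $S_T=\sum_{T\le t<2T}\alpha_t$. By Lemma~\ref{le:mass} and summation over dyadic $T$, it suffices to show $S_T\le CE$ for SGD and $S_T\le CE^{3/2}$ for SGDM.

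\subsection{Proof of Theorem \ref{thm:sgd}}

Consider the consecutive batches whose last sample falls in $[T,2T)$. Let $B_k$ be their sizes and $s_k$ their learning rates, so that $\sum_kB_k\le2T$ and $\sum_ks_k=S_T$. The risks before and after step $k$ satisfy $u_{k+1}=(1-s_k)^2u_k+s_k^2/B_k$, and both are at most $E/T$. Thus
\[
s_k^2/B_k\le u_{k+1}-u_k+2s_kE/T .
\]
Summing and applying the Cauchy--Schwarz inequality gives $S_T^2\le2E(1+2S_T)$. Hence $S_T\le4E+1$. \qed

\subsection{Proof of Theorem \ref{thm:sgdm}(i)}

Regard $z_t$ and $m_t$ as vectors in a Hilbert space in which $z_1,\varepsilon_1,\varepsilon_2,\dots$ are orthonormal. Let $R_t=\norm{z_t}$, and let $D_t$ be the Gram determinant of $(z_t,m_t)$. The pairs $(z_t,m_{t+1})$ and $(z_{t+1},m_{t+1})$ have the same Gram determinant, and $\varepsilon_t$ is orthogonal to $z_t$ and $m_t$. Therefore
\[
D_{t+1}=\gamma_t^2D_t+(1-\gamma_t)^2R_t^2>0 .
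\]
Define $N_1=0$ and $N_{t+1}=\gamma_tN_t+(1-\gamma_t)R_t$. Since $\gamma_1=0$, the number $N_{t+1}$ is a convex combination of $R_1,\dots,R_t$. By \eqref{eq:cr},
\begin{equation}\label{eq:Nlow}
N_{t+1}\ge(2T)^{-1/2}\qquad\text{for }t<2T .
\end{equation}

\paragraph{The effective sample size of the buffer.} For $t\ge2$, put $\tau_t=N_t^2/D_t$ and $\sigma_t=\gamma_tN_t/N_{t+1}\in[0,1)$. Then $\tau_2=1$ and $1/\tau_{t+1}=\sigma_t^2/\tau_t+(1-\sigma_t)^2$. With $y=(1-\sigma_t)\tau_{t+1}$, this gives
\[
\tau_{t+1}=\frac{(\tau_{t+1}-y)^2}{\tau_t}+y^2\ge2(\tau_{t+1}-y)-\tau_t+y^2 .
\]
Hence $\tau_t-\tau_{t+1}\ge y^2-2y\ge\max\{-1,\,y-9/4\}$. It follows that $\tau_t\le t$ and
\begin{equation}\label{eq:tau}
\tau_t-\sigma_t\tau_{t+1}=\tau_t-\tau_{t+1}+y\le2(\tau_t-\tau_{t+1})+9/4 ,
\end{equation}
where the right side is positive.

\paragraph{Motion along a step.} For $0\le s\le\alpha_t$, let $R_t(s)=\norm{z_t-sm_{t+1}}$. Direct differentiation gives
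\[
R_t'(s)=-\frac{\langle m_{t+1},z_t-sm_{t+1}\rangle}{R_t(s)},\qquad R_t''(s)=\frac{D_{t+1}}{R_t(s)^3}.
\]
Define $Z_t(s)=1+R_t'(s)/N_{t+1}$, which increases in $s$. The momentum update gives $Z_1(0)=0$ and, for $t\ge2$,
\[
R_t'(0)=\gamma_tR_{t-1}'(\alpha_{t-1})-(1-\gamma_t)R_t,\qquad\text{that is,}\qquad Z_t(0)=\sigma_tZ_{t-1}(\alpha_{t-1}).
\]
In particular, $Z_t(s)\ge0$ always.

For $T\le t<2T$, convexity gives $R_t(s)\le\bar R:=\sqrt{E/T}$. Therefore
\[
N_{t+1}=\tau_{t+1}R_t(s)^3Z_t'(s)\le\bar R^3\tau_{t+1}Z_t'(s).
\]
Let $I_-$ be the sum over $T\le t<2T$ of $\int_0^{\alpha_t}N_{t+1}\mathbf 1\{Z_t(s)<2\}\,ds$. Define $I_+$ in the same way with $Z_t(s)\ge2$. Put $\psi_t=\min\{Z_{t-1}(\alpha_{t-1}),2\}$, so that $\min\{Z_t(0),2\}\ge\sigma_t\psi_t$. By \eqref{eq:tau},
\begin{align*}
\frac{I_-}{\bar R^3}&\le\sum_{t=T}^{2T-1}\tau_{t+1}(\psi_{t+1}-\sigma_t\psi_t)
\le2\tau_{2T}+\sum_{t=T}^{2T-1}(\tau_t-\sigma_t\tau_{t+1})\psi_t\\
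&\le2\tau_{2T}+4\tau_T+\tfrac92T\le\tfrac{25}2T .
\end{align*}
Moreover, $R_t'=N_{t+1}(Z_t-1)$ is at least $N_{t+1}$ where $Z_t\ge2$, and at least $-N_{t+1}$ elsewhere. Hence $I_+-I_-\le R_{2T}-R_T\le\bar R$. With \eqref{eq:Nlow}, we obtain
\[
(2T)^{-1/2}S_T\le I_++I_-\le\bar R+25T\bar R^3 .
\]
Thus $S_T\le37E^{3/2}$. \qed

\subsection{Proof of Theorem \ref{thm:sgdm}(ii)}

SGDM can reset its buffer, add each new gradient to it with any positive weight, and move by any nonnegative multiple of the weighted sum. To see this, take $m$ to be the weighted sum divided by the total weight. In particular, SGDM can hold $x$ fixed while it collects a batch.

A \emph{routine} is a finite schedule that starts with a reset. At any time in a routine, $z$ is a deterministic multiple of its initial value plus a linear combination of the new noise variables. We call the multiplier the \emph{factor}, and the standard deviation of the second term the \emph{noise}. Bounds on factors refer to absolute values. All batch sizes below are fixed rational multiples of a parameter $B$. So factors do not depend on $B$, and noises are proportional to $B^{-1/2}$.

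\begin{lemma}\label{le:block}
There is an absolute constant $C_0$ with the following property. For $\Lambda\ge2$, $\eta\in(0,1]$ and $K\ge1$, there is a routine using $B$ samples, called a $K$-block, such that for all $\lambda\in(0,1]$:
\begin{enumerate}
\item[(a)] at all times the factor is at most $1+\min\{C_0K\lambda,\,CK^{1/3}\}$, and the noise is at most $C\log(2K)\min\{K\lambda,K^{1/3}\}B^{-1/2}$, where $C=C(\Lambda,\eta)$;
\item[(b)] if $K\lambda\le\Lambda$, the final factor differs from $1-K\lambda$ by at most $\eta K\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $K$ below any threshold depending on $(\Lambda,\eta)$, one mini-batch gradient step of length $K$ has these properties. For larger $K$, put
\[
k=\lceil(3K)^{1/3}\rceil,\qquad h=K\Big/\sum_{j=1}^kj(2j-1)\le\frac{3K}{k^3}\le1,\qquad H_k=\sum_{j=1}^k\frac1j .
\]
We use stage indices within this proof. At stage $j=0,\dots,k-1$, average $B_j=B/((j+1)H_k)$ gradients at $x_j$, obtaining $g_j=z_j+e_j$. Update by
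\[
y_1=g_0,\qquad x_j=x_{j-1}-hj^2y_j,\qquad y_{j+1}=y_j+\frac{g_j}{j(j+1)}\qquad(j\ge1),
\]
and stop at $x_k$. For the analysis, set $e_k=0$ and $g_k=z_k$.

Let $\omega=h\lambda\le1$, $u_j=jy_j$ for $j\ge1$, and $u_0=-g_0$. Then
\begin{equation}\label{eq:block}
g_j=j(u_{j+1}-u_j)-u_j\quad(j\ge0),\qquad z_j=z_{j-1}-\omega ju_j\quad(j\ge1).
\end{equation}
Subtracting consecutive instances of the first identity gives
\begin{equation}\label{eq:osc}
u_{j+1}-(2-\omega)u_j+u_{j-1}=(e_j-e_{j-1})/j .
\end{equation}
The homogeneous recursion preserves the positive definite form
\[
(u_{j+1}-u_j)^2+\omega u_{j+1}u_j\ge\tfrac34(u_{j+1}-u_j)^2 .
\]
The forcing changes the associated norm by at most $|e_j-e_{j-1}|/j$, and the initial norm is at most $2|g_0|$. Put $G=|z_0|+\sum_{l<k}|e_l|/(l+1)$. With absolute implied constants, we get $|u_{j+1}-u_j|=\cO(G)$ and hence $|u_j|=\cO(kG)$. The two identities in \eqref{eq:block} now give
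\[
|z_j-z_0|=\cO\big(\min\{k,\omega k^3\}\,G\big),\qquad\omega k^3\le3K\lambda .
\]
This holds for all values of $z_0,e_0,\dots,e_{k-1}$, so it bounds each coefficient of the linear form $z_j-z_0$. The $e_l$ are independent and $\sum_l(l+1)^{-2}/B_l=H_k^2/B$. This proves (a).

For (b), take $z_0=1$ and $e_l=0$. Summing \eqref{eq:osc} twice gives $u_j=2j-1+\cO(\omega k^3)$. Therefore
\[
z_k=1-K\lambda+\cO(\omega^2k^5)=1-K\lambda+\cO\big((K\lambda)^2/k\big).
\]
The error is at most $\eta K\lambda$ when $K\lambda\le\Lambda$ and $K$ is large enough.
\end{proof}

\paragraph{Choice of constants.} Let $\Lambda\ge2$ and $\ell=\lfloor\Lambda^{3/5}\rfloor$. Take $\Lambda$ so large that
\[
\Lambda\ge1+C_0,\qquad 1+2\ell^{3/2}\le\Lambda,\qquad4e^{-2\ell/\sqrt\Lambda}\le\Lambda^{-5},\qquad\Lambda^\epsilon\ge18 .
\]
Let $w_1<\dots<w_\ell$ be the zeros of the Chebyshev polynomial of degree $\ell$ for $[1/\Lambda,1]$. The product $\prod_j|1-s/w_j|$ is at most $2e^{-2\ell/\sqrt\Lambda}$ on that interval, and at most $1$ on $[0,1]$.

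Every tail product $\prod_{j\ge l}|1-s/w_j|$ is also at most $1$ on $[0,1]$. If $s\le2w_l$, each of its terms is at most $1$. If $s>2w_l$, each omitted term is at least $1$.

By continuity, we can fix $\eta\in(0,1]$ with the following property. If each $1-s/w_j$ is perturbed by at most $\eta s/w_j$, then all tail products stay at most $2$ on $[0,1]$, and the full product stays at most $\Lambda^{-5}$ on $[1/\Lambda,1]$. From now on, $C$ and $M$ denote constants depending only on $\Lambda$.

\paragraph{The recursive routine.} Let $\cC_0$ be the empty routine. For $i\ge1$, let $\mathcal B_j$ be the $(\Lambda^{i-1}/w_j)$-block with $B$ samples, and define, in order of execution,
\[
\cC_i(B)=\cC_{i-1}(B/\ell),\ \mathcal B_1,\ \cC_{i-1}(B/\ell),\ \mathcal B_2,\ \dots,\ \cC_{i-1}(B/\ell),\ \mathcal B_\ell,\ \cC_{i-1}(B).
\]
Only the last of the $\ell+1$ subroutines has parameter $B$. The routine uses $T_iB$ samples, where $T_0=0$ and $T_i=2T_{i-1}+\ell\le\ell2^i$.

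Let $\Phi_i(\lambda)$ be its final factor and $n_i(\lambda)B^{-1/2}$ its final noise. Let $F_i(\lambda)\ge1$ and $G_i(\lambda)B^{-1/2}$ be the largest factor and noise at any time. We prove by induction that, for $i\ge1$ and $\lambda\in(0,1]$,
\begin{gather}
|\Phi_i|\le1,\qquad|\Phi_i|\le\frac{\Lambda^{-4}}{\Lambda^i\lambda}\quad\text{if }\lambda\ge\Lambda^{-i},\label{eq:ind1}\\
n_i\le M3^i\min\{\Lambda,\Lambda^i\lambda\},\qquad F_i\le C,\qquad G_i\le C3^i\Lambda^{i/3}.\label{eq:ind2}
\end{gather}
We start from $\Phi_0=F_0=1$ and $n_0=G_0=0$. At level $i$, call $\lambda$ \emph{high} if $\lambda>\Lambda^{1-i}$, and \emph{low} otherwise. At level $1$, every $\lambda$ is low. Noises below are in units of $B^{-1/2}$.

\paragraph{High curvatures.} The factor of a complete or partial block, multiplied by $\Phi_{i-1}$, is at most
\[
(1+C_0\Lambda^i\lambda)\frac{\Lambda^{-4}}{\Lambda^{i-1}\lambda}\le\Lambda^{-2}.
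\]
Pairing each block with the preceding subroutine gives $F_i\le F_{i-1}$ and $|\Phi_i|\le\Lambda^{-2}|\Phi_{i-1}|$. This proves \eqref{eq:ind1}.

For the noise, pair each block with the following subroutine. After that subroutine, the noise created by the block is at most $Ci\Lambda^i\lambda|\Phi_{i-1}|\le Ci$. Each of the first $\ell$ subroutines creates noise $\sqrt\ell\,n_{i-1}$ and is followed by at least one pair. Hence
\[
n_i\le(1+\ell^{3/2}\Lambda^{-2})n_{i-1}+Ci\le2n_{i-1}+Ci .
\]
This gives the bound on $n_i$ if $M$ is large enough.

\paragraph{Low curvatures.} Lemma~\ref{le:block}(b) applies, with $s=\Lambda^{i-1}\lambda\le1$ in the products above. Since $|\Phi_{i-1}|\le1$, we get $|\Phi_i|\le\Lambda^{-5}$ when $s\ge1/\Lambda$. When $s<1/\Lambda$, every block has final factor in $[-1,1]$. This proves \eqref{eq:ind1}. The bound on tail products gives
\[
n_i\le(1+2\ell^{3/2})n_{i-1}+Ci\Lambda^i\lambda\le(M3^{i-1}+Ci)\Lambda^i\lambda ,
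\]
which again suffices if $M$ is large enough. Also, $F_i\le(1+C_0\Lambda^i\lambda)^\ell F_{i-1}$.

\paragraph{Intermediate times.} The sum of $\Lambda^i\lambda$ over the levels at which $\lambda$ is low is at most $2\Lambda$. The two recursions for $F_i$ therefore give $F_i\le e^{2C_0\ell\Lambda}$.

At the end of any of the $\ell+1$ subroutines, the noise is at most $C3^i$. Indeed, each subroutine creates noise at most $C3^i$, each block leaves noise at most $Ci$ after the subroutine that follows it, and each of the at most $\ell$ later pairs multiplies these by at most $1+C_0\Lambda$. By Lemma~\ref{le:block}(a), the noise during the next block is at most $C3^i\Lambda^{i/3}$. The subroutine after that block multiplies this by at most $F_{i-1}$ and adds at most $\sqrt\ell\,G_{i-1}$. Thus
\[
G_i\le\sqrt\ell\,G_{i-1}+C3^i\Lambda^{i/3}.
\]
Since $\sqrt\ell\le\Lambda^{1/3}$, this completes the proof of \eqref{eq:ind2}.

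\paragraph{The schedule.} Let $J=\lceil\log\kappa/\log\Lambda\rceil$, and choose $B_*$ so that all batch sizes in $\cC_J(B_*)$ are integers. In epoch $e=0,1,2,\dots$, run $\cC_J(B)$ with $B=2^eB_*$.

By \eqref{eq:ind1}, each epoch has final factor at most $\Lambda^{-4}\le1/16$ on $[1/\kappa,1]$. Together with $F_J\le C$, this gives $\max|p_t|=o(t^{-1/2})$. By \eqref{eq:ind2}, for large $e$ the root mean square of $z$ is at most $C3^JB^{-1/2}$ at the start of epoch $e$, and at most $C3^J\Lambda^{J/3}B^{-1/2}$ during it. During that epoch, $t\le2T_JB$. Hence
\[
\cE\le C\,18^J\Lambda^{2J/3}\le C\Lambda^{(2/3+\epsilon)J}\le C_\epsilon\kappa^{2/3+\epsilon}.
\]
This proves the theorem. \qed

\section{Proofs of the square-root rate}

\subsection{Proof of Theorem \ref{thm:qh}}

The vector $Y_t=(z_t,m_t)^\top$ satisfies $Y_{t+1}=(I-M/t)Y_t+H\varepsilon_t/t$, where
\[
M=\begin{pmatrix}a\lambda&a'\lambda\\-1&1\end{pmatrix},\qquad H=\begin{pmatrix}-a\lambda\\1\end{pmatrix}.
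\]
The matrix $M-I/2$ has trace $a\lambda>0$ and determinant $\lambda/(2\mu)-1/4>0$, so Lemma~\ref{le:lyap} applies uniformly on $[\mu,L]$. The first entry of $(sI+M-I/2)^{-1}H$ is
\[
-\frac{a\lambda s+\lambda/(2\mu)}{s^2+a\lambda s+\lambda/(2\mu)-1/4}.
\]
The lemma gives $p_t=o(t^{-1/2})$ and
\[
t\,r_t(\lambda)\to\frac{a\lambda}2+\frac{\lambda}{2a\mu(2\lambda-\mu)}=\varrho(\lambda).
\]
Both $\lambda/L$ and $\lambda/(2\lambda-\mu)$ are at most $1$, so $\varrho\le\sqrt\kappa$. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Let $\mathcal V_t=f(x_t)-f(x^*)+\frac{a'}2\norm{m_t}^2$, and note that $a'>0$. Expand $\mathcal V_{t+1}$ using (A1) and (A3). The terms in $\langle\nabla f(x_t),m_t\rangle$ cancel, and the conditional expectation given the past satisfies
\[
\mE_t\mathcal V_{t+1}\le\mathcal V_t-\frac{a\norm{\nabla f(x_t)}^2+a'\norm{m_t}^2}{t}+\frac{C(1+\mathcal V_t)}{t^2}.
\]
By strong convexity, the numerator of the negative term is at least a positive multiple of $\mathcal V_t$. By the almost-supermartingale theorem of \citet{rs}, almost surely $\mathcal V_t$ converges and $\sum_t\mathcal V_t/t<\infty$. Hence $Y_t:=(\Sigma(x_t-x^*),m_t)\to0$ almost surely.

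Let $M$ and $H$ be as above, with $\Sigma$ in place of $\lambda$ and $I$ in place of $1$. Then
\[
Y_{t+1}=(I-M/t)Y_t+H(\varepsilon_t+d_t+\delta_t)/t .
\]
Here $\varepsilon_t=\nabla f_{\xi_t}(x^*)$. The term $d_t=g_t-\varepsilon_t-\nabla f(x_t)$ is a martingale difference with $\mE_t\norm{d_t}^2\le C\norm{Y_t}^2$. The term $\delta_t=\nabla f(x_t)-\Sigma(x_t-x^*)$ satisfies $\norm{\delta_t}\le C\norm{Y_t}^2$ by (A2).

Take the norm $|\cdot|$ and the exponent $\beta\in(1/2,1)$ from Lemma~\ref{le:lyap}. Define the events $A_t=\{|Y_s|\le\theta\text{ for }t_0\le s\le t\}$. For small $\theta$ and large $t_0$, there is $\beta'>1/2$ such that
\[
\mE\big[|Y_{t+1}|^2\mathbf 1_{A_{t+1}}\big]\le(1-\beta'/t)^2\,\mE\big[|Y_t|^2\mathbf 1_{A_t}\big]+C/t^2 .
\]
Therefore $\mE[|Y_t|^2\mathbf 1_{A_t}]=\cO(1/t)$.

Now unroll the recursion from $t_0$. The input at time $s$ has a matrix weight of norm $\cO((s/t)^\beta/s)$, and $Y_{t_0}$ has a weight of norm $\cO(t^{-\beta})$. The inputs $d_s\mathbf 1_{A_s}$ contribute $\cO(t^{-\beta})$ in $L^2$, because $\sum_ss^{2\beta-3}<\infty$. The inputs $\delta_s\mathbf 1_{A_s}$ contribute $\cO(t^{-\beta})$ in $L^1$, because $\sum_ss^{\beta-2}<\infty$.

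On $\bigcap_tA_t$, it follows that $\sqrt t\,Y_t$ is a weighted sum of the i.i.d.\ vectors $\varepsilon_s$, plus a term tending to zero in probability. The weights tend to zero uniformly and have bounded sum of squares. By Lindeberg's theorem, the sum has a Gaussian limit with the covariance given by Lemma~\ref{le:lyap}, whatever the value of $t_0$. Since $\mP(\bigcap_tA_t)\to1$ as $t_0\to\infty$, the central limit theorem follows.

Finally, in a common eigenbasis of $\Sigma$ and $W$, Theorem~\ref{thm:qh} gives $V_{kk}=\varrho(\lambda_k)\Omega_{kk}/\lambda_k^2$. This proves the trace formula. \qed

\section{Proofs of the general lower bounds}

\subsection{Proof of Theorem \ref{thm:linear}}

Put $R(\lambda)=\sum_{t\le n}r_t(\lambda)$ and $R=\int R(\lambda)\,\nu(d\lambda)$. By \eqref{eq:cr}, $R\ge\log n$. We may therefore assume $\kappa>2500$.

Let $A=(a_{ts})$, a strictly lower triangular $n\times n$ matrix. Set $S(\lambda)=(I+\lambda A)^{-1}$ and $T(\lambda)=\lambda S(\lambda)A$. By \eqref{eq:scalar},
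\[
(p_t(\lambda))_{t\le n}=S(\lambda)\mathbf 1,\qquad R(\lambda)=\norm{S(\lambda)\mathbf 1}^2+\norm{T(\lambda)}_F^2 .
\]

\paragraph{Growth in the complex plane.} The upper half of $[\mu,L]$ has $\nu$-mass $1/2$. So there is $\lambda_0\in[(L+\mu)/2,L]$ with $R(\lambda_0)\le2R$. For complex $w$ and $\zeta=w/\lambda_0-1$,
\[
I+wA=(I+\lambda_0A)\big(I+\zeta T(\lambda_0)\big).
\]
Lemma~\ref{le:carleman} and the inequality $ex\le e^x$ give, for all $t\le n$,
\begin{equation}\label{eq:growth}
|p_t(w)|^2\le e^{1+|\zeta|^2\norm{T(\lambda_0)}_F^2}\norm{S(\lambda_0)\mathbf 1}^2\le\exp\big(2R\max\{1,|\zeta|^2\}\big).
\end{equation}

\paragraph{Extrapolation to zero.} Choose $t\le n$ with $\int p_t^2\,d\nu\le R/n$. Define
\[
w(u)=\frac{L+\mu}2-\frac{L-\mu}4\Big(u+\frac1u\Big),\qquad p_t(w(u))=\sum_{k\in\mathbb Z}c_ku^k .
\]
The sum is finite and $c_k=c_{-k}$. The map $w$ sends the uniform law on the unit circle to $\nu$, so $|c_k|\le\sqrt{R/n}$.

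On the circle $|u|=1/e$ we have $|w(u)-\frac{L+\mu}2|\le\frac{L+\mu}2\cosh1$. Hence $|\zeta|^2\le\cosh^2(1)<2.4$ there. Cauchy's estimate and \eqref{eq:growth} give $|c_k|\le e^{2.4R-|k|}$.

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $w(\rho)=0$. Let $\theta=2\log(1/\rho)$, so that $\theta\le4.1/\sqrt\kappa\le0.1$. Combining the two bounds on $c_k$ with exponents $1-\theta$ and $\theta$ gives
\[
|c_k|\le(R/n)^{(1-\theta)/2}e^{2.4\theta R}\rho^{2|k|}.
\]
Since $\sum_{k\in\mathbb Z}\rho^{|k|}=\sqrt\kappa$, we obtain
\begin{equation}\label{eq:three}
1=p_t(0)\le\sum_k|c_k|\rho^{-|k|}\le\sqrt\kappa\,(R/n)^{(1-\theta)/2}e^{2.4\theta R}.
\end{equation}

Suppose that $R<\sqrt\kappa\log n/50$. Since $\sqrt\kappa\le n^{0.1}$ and $\log n\le10n^{0.1}$, we have $R\le n^{0.2}$. The logarithm of the right side of \eqref{eq:three} is then at most $(0.1-0.36+0.2)\log n<0$, a contradiction. The bound on $\cE$ follows because $R\le(\cE+o(1))\log n$. \qed

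\subsection{Proof of Theorem \ref{thm:all}}

Let $\lambda_1,\dots,\lambda_n$ be the Chebyshev nodes of $[\mu,L]$. Their uniform law integrates polynomials of degree at most $2n-1$ exactly as $\nu$ does. Since $R(\lambda)$ has degree at most $2n-2$, Theorem~\ref{thm:linear} gives
\begin{equation}\label{eq:nodes}
\frac1n\sum_{j=1}^nR(\lambda_j)\ge\frac{\sqrt\kappa}{50}\log n\qquad\text{for every choice of }(a_{ts}).
\end{equation}
Let $\Sigma_0$ have the eigenvalue $\lambda_j$ with multiplicity $d_j=\lceil32n\lambda_j/\mu\rceil$. Then $d\le33\kappa n^2$ and $32n/\mu\le d_j/\lambda_j\le33n/\mu$. By conditioning on the seed, we may take the algorithm to be deterministic.

\paragraph{The posterior.} For any adaptive rule for choosing queries, the posterior of $(\Sigma,b)$ given the history $h=(x_s,g_s)_{s<t}$ is
\[
\Pi(d\Sigma,db\mid h)\ \propto\ \Pi(d\Sigma,db)\prod_{s<t}\exp\big(-\tfrac12\norm{g_s-\Sigma x_s+b}^2\big).
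\]
The prior $\Pi$ is rotation invariant. So if $(\Sigma,b)\sim\Pi(\cdot\mid h)$ and $O$ is orthogonal, then $(O\Sigma O^\top,Ob)\sim\Pi(\cdot\mid Oh)$.

\paragraph{Simulation.} We construct a second algorithm with the same expected regret. It uses additional independent $\mathcal N(0,I_d)$ vectors $\chi_1,\dots,\chi_n$. Before step $t$, it holds its own history $h_t$ and an orthogonal matrix $O_{t-1}$, with $O_0=I$. It shows the original algorithm the history $\tilde h_t=O_{t-1}h_t$ and receives a query $\tilde x_t$.

Let $\mathcal S$ be the span of the vectors in $h_t$, and write $O_{t-1}^\top\tilde x_t=v+v^\perp$ with $v\in\mathcal S$ and $v^\perp\perp\mathcal S$. The component $\chi_t^\perp$ of $\chi_t$ orthogonal to $\mathcal S$ is almost surely nonzero, because $d>2n$. The simulator queries
\[
x_t=v+\|v^\perp\|\,\chi_t^\perp/\|\chi_t^\perp\| .
\]
Let $P$ be the reflection that exchanges $x_t-v$ and $v^\perp$, or the identity if they coincide. It fixes $\mathcal S$ pointwise. Put $O_t=O_{t-1}P$, so that $O_th_t=\tilde h_t$ and $O_tx_t=\tilde x_t$. The simulator passes $\tilde g_t=O_tg_t$ to the original algorithm.

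Condition on $\chi_1,\dots,\chi_t,g_1,\dots,g_{t-1}$. Then $O_t$ is fixed, and $(\tilde\Sigma,\tilde b)=(O_t\Sigma O_t^\top,O_tb)$ has law $\Pi(\cdot\mid\tilde h_t)$. Moreover, $\tilde g_t=\tilde\Sigma\tilde x_t-\tilde b+O_t\varepsilon_t$. By induction, $\tilde h_t$ has the law of the history of a genuine run. The excess loss of $x_t$ for $(\Sigma,b)$ equals that of $\tilde x_t$ for $(\tilde\Sigma,\tilde b)$. Hence the two algorithms have the same expected regret.

\paragraph{Reduction to linear methods.} On almost every sample path, the simulator's queries have the form
\[
x_t=-\sum_{s<t}a_{ts}g_s+\sum_{s\le t}a'_{ts}\chi_s
\]
for some real coefficients depending on the path. Let $p_t$, $q_{ts}$, $r_t$ and $R(\cdot)$ be defined from these $(a_{ts})$. Solving the recursion gives, for some polynomials $q'_{ts}$,
\[
\nabla f(x_t)=-p_t(\Sigma)b-\sum_{s<t}q_{ts}(\Sigma)\varepsilon_s+\sum_{s\le t}q'_{ts}(\Sigma)\chi_s .
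\]
Given $\Sigma$, the projections of $b,\varepsilon_1,\dots,\varepsilon_{n-1},\chi_1,\dots,\chi_n$ onto the $j$-th eigenspace form a standard Gaussian $d_j\times2n$ matrix. Its least singular value is below $\sqrt{d_j}-\sqrt{2n}-y$ with probability at most $e^{-y^2/2}$ \citep[Theorem II.13]{davidson}. Take $y=\sqrt{d_j}/4$ and use $d_j\ge32n$. With probability at least $1-ne^{-n}\ge1-1/e$, the least singular value is at least $\sqrt{d_j}/2$ for every $j$.

On this event, whatever the coefficients are, the projection of $\nabla f(x_t)$ onto the $j$-th eigenspace has squared norm at least $d_jr_t(\lambda_j)/4$. Since $f(x)-f(x^*)=\frac12\nabla f(x)^\top\Sigma^{-1}\nabla f(x)$, the bound \eqref{eq:nodes} yields
\[
\sum_{t\le n}\big[f(x_t)-f(x^*)\big]\ge\frac18\sum_j\frac{d_j}{\lambda_j}R(\lambda_j)\ge\frac18\cdot\frac{32}{33}\,\tr(\Sigma^{-1})\,\frac{\sqrt\kappa}{50}\log n .
\]
The regret is nonnegative off the event. Multiplying by $1-1/e$ proves the theorem. \qed

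\section{Two Useful Lemmas}

Both lemmas are classical. We include short proofs for completeness.

\begin{lemma}[Carleman's inequality]\label{le:carleman}
If $X$ is a strictly lower triangular complex matrix, then $\norm{(I+X)^{-1}}^2\le\exp(1+\norm X_F^2)$.
\end{lemma}

\begin{proof}
The singular values $s_1\ge\dots\ge s_n$ of $I+X$ satisfy $\prod_is_i=1$ and $\sum_is_i^2=n+\norm X_F^2$. Hence
\[
s_n^{-2}=\prod_{i<n}s_i^2\le\exp\Big(\sum_{i<n}(s_i^2-1)\Big)\le\exp(1+\norm X_F^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:lyap}
Let $Y_{t+1}=\Gamma_tY_t+H_t\varepsilon_t$ with deterministic $\Gamma_t=I-M/t+\cO(t^{-2})$ and $H_t=H/t+\cO(t^{-2})$. Let the $\varepsilon_t$ be i.i.d., centered with covariance $\Omega$, and independent of the square-integrable $Y_1$. Suppose that all eigenvalues of $M_0=M-I/2$ have positive real part. Then there are a Euclidean norm $|\cdot|$ and $\beta\in(1/2,1)$ such that $|\Gamma_t|\le1-\beta/t$ for large $t$, and
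\[
t\,\mE[Y_tY_t^\top]\to P=\int_0^\infty e^{-M_0s}H\Omega H^\top e^{-M_0^\top s}\,ds .
\]
The conclusions are uniform over compact families of such $(M,H)$ with uniform $\cO(t^{-2})$ terms. If $\Omega=1$ and the first entry of $(sI+M_0)^{-1}H$ is $(b_1s+b_0)/(s^2+a_1s+a_0)$ with $a_0,a_1>0$, then $P_{11}=(b_1^2a_0+b_0^2)/(2a_0a_1)$.
\end{lemma}

\begin{proof}
Let $Q\succ0$ solve $M_0^\top Q+QM_0=I$, and put $|y|^2=y^\top Qy$. Then
\[
|\Gamma_ty|^2=|y|^2-\frac{|y|^2+\norm y^2}{t}+\cO(t^{-2})|y|^2 ,
\]
which gives the first claim. Since $M_0P+PM_0^\top=H\Omega H^\top$, the matrices $\Delta_t=\mE[Y_tY_t^\top]-P/t$ satisfy $\Delta_{t+1}=\Gamma_t\Delta_t\Gamma_t^\top+\cO(t^{-3})$. Hence $\Delta_t=\cO(t^{-2\beta})=o(1/t)$. Uniformity holds because $Q$ and $P$ are continuous in $(M,H)$. Finally, by Plancherel's identity,
\[
P_{11}=\frac1{2\pi}\int_{\mR}\frac{b_1^2\omega^2+b_0^2}{(a_0-\omega^2)^2+a_1^2\omega^2}\,d\omega=\frac{b_1^2a_0+b_0^2}{2a_0a_1}.\qedhere
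\]
\end{proof}

\end{document}
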